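\documentclass[10pt]{article}
\usepackage[a4paper,left=35mm,right=35mm,top=34mm,bottom=34mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,{\rm d}x}
\newcommand{\dy}{\,{\rm d}y}
\newcommand{\dHN}{\,{\rm d}\mathcal{H}^{N-1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
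\newcommand{\cV}{\mathcal{V}}
\newcommand{\GD}{\Gamma_{\mathrm{Dir}}}
\newcommand{\GF}{\Gamma_{\mathrm{fix}}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Oopt}{\Omega_{\mathrm{opt}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Jac}{Jac}

\title{On the existence of smooth optimal shapes\\ near a proposed architectural design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We minimize the compliance of a linearly elastic structure of given volume plus a penalization by the distance to a proposed design. The movable part of the proposed boundary is assumed to be smooth, and the freedom to move it fades out smoothly where it meets a fixed part. If the penalization is sufficiently strong, we prove that there is exactly one minimizer among all measurable sets, and that it is a smooth deformation of the proposed design. No cone condition, uniformity condition or perimeter term is used. The loads may include self-weight, pressure and snow per unit plan area. For loads per unit surface area we obtain a unique minimizer among all sets of finite perimeter, with $C^3$ free boundary, under a sign condition on the displacement of the proposed design. Without that condition the infimum can be unattained, however strong the penalization. A variant of the minimization can be iterated, and for a short time the iteration converges to a steepest descent flow of the compliance.
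\end{abstract}

\section{Introduction}

The search for the stiffest structure made of a given quantity of material usually has no solution. Minimizing sequences develop finer and finer perforations and converge to a composite rather than to a shape \cite{KS,Allaire}. Existence is normally restored by making such sequences inadmissible or expensive. One imposes a uniform cone condition \cite{Chenais}, a bound on the number of holes in the plane \cite{Chambolle}, or a perimeter penalization \cite{AB}, for which the regularity of planar optimal shapes is studied in \cite{CL}.

In architecture the optimization starts from a proposed design $\Omega_0$, which the final structure should resemble. Dapogny, Faure, Michailidis, Allaire, Couvelas and Estevez \cite{DFMACE} express this wish by a penalization built on the signed distance to the proposed design. Hinz, Magoul\`es, Rozanova-Pierrat, Rynkovskaya and Teplyaev \cite{HMRRT} raised the question of existence in this setting. They confined the moving boundary to a given region and obtained optimal shapes within classes of Lipschitz or uniform domains with a prescribed cone or uniformity parameter, see also \cite{HRT}. When the moving boundary carries a load such as snow, their optimal shape comes with a boundary measure that may differ from its surface area, as in \cite{MNOR}. This leaves two questions. Is there an optimal shape if no geometric parameter is prescribed? And is the infimum attained when the snow is weighed with the true surface area?

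We answer both questions for strong penalizations. We study the functional
\begin{equation}\label{E:J}
J_\tau(E)=\cC(E)+\frac1\tau\int_{E\triangle\Omega_0}\frac{\operatorname{dist}(x,\partial\Omega_0)}{\omega(x)^2}\dx
\end{equation}
on sets $E$ with the same volume as $\Omega_0$. Here $\cC$ is the compliance, $\tau>0$, and $\omega$ is a tolerance that vanishes where the design must not be changed, in particular near the supports. We assume that $\omega$ and $\partial\Omega_0$ are smooth near the movable part of the boundary, where $\omega$ is constant in a transversal direction. The penalization is a volume integral, so it does not see fine oscillations and gives no compactness. Nevertheless, for small $\tau$ the functional has exactly one minimizer among all measurable sets, and this minimizer is the image of $\Omega_0$ under a $C^\infty$ diffeomorphism, Theorem~\ref{T:main}. Thus neither fractal boundaries nor composites can compete with it. The result holds in every dimension, for anisotropic materials, and for design dependent loads such as self-weight, pressure and snow per unit plan area. It applies to clamped roofs, Corollary~\ref{C:roof}.

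For loads per unit surface area, which are the ones in \cite{HMRRT}, the answer depends on a sign. Suppose that, wherever such a load acts in the design region, the proposed structure yields in the direction of the load. Then for small $\tau$ the minimum over all sets of finite perimeter is attained with the true surface area, by a unique $C^3$ deformation of $\Omega_0$. This is also part of Theorem~\ref{T:main}. If the proposed structure moves against the load at some movable boundary point, then corrugation gains a fixed amount for every $\tau$, and there are loads for which no optimal shape exists, Theorem~\ref{T:corr}. Finally, a variant of the minimization can be repeated a number of times of order $1/\tau$. Each step has a unique global minimizer, and the steps converge to a steepest descent flow of the compliance, Theorem~\ref{T:flow}.

The proof does not use minimizing sequences of shapes. We construct a regular solution of the optimality condition and show by a calibration that it is the global minimizer. The calibration is a form of the classical sufficiency argument based on the energy density, see Prager \cite{Prager} and C\'ea and Malanowski \cite{CM}. The difficulty is the construction. The optimality condition is a nonlocal free boundary problem that loses derivatives, and its linearization need not be elliptic, for instance where the stress vanishes. So the implicit function theorem does not apply. Our main observation is that the calibration makes the compliance semiconvex in $L^2$, and that invariance under reparametrizations of the boundary turns this single inequality into one-sided estimates in Sobolev spaces of every high order, Proposition~\ref{P:apriori}. Tangential derivatives are converted into shape derivatives in a similar way in the theory of water waves \cite{Lannes}. The passage from one-sided estimates to solutions follows ideas of Kohn and Nirenberg \cite{KN} and Kato \cite{Kato}.

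We make no existence claim for weak penalizations or for a tolerance that jumps along the boundary. Nor do we treat the $L^2$-norm of the displacement, which \cite{HMRRT} allows as a further term in the objective.

Section~\ref{S:notation} fixes notation, and Section~\ref{S:setup} describes the elasticity system, the admissible shapes and the hypotheses. The calibration is constructed in Section~\ref{S:calib} and the Sobolev estimates are proved in Section~\ref{S:apriori}. Section~\ref{S:main} contains the main theorem and the application to roofs. Corrugations are the subject of Section~\ref{S:corr}, and the iteration that of Section~\ref{S:flow}. Appendix~\ref{A:deriv} supplies the bounds on shape derivatives used in Section~\ref{S:apriori}.

\section{Some notation}\label{S:notation}

Throughout, $N\ge2$. We write $\lambda^N$ for Lebesgue measure, $\mathcal H^{N-1}$ for Hausdorff measure, $M:M'=\operatorname{tr}M^tM'$ for matrices, and $e(\bv)=\frac12(\nabla\bv+(\nabla\bv)^t)$. A set $E$ of finite perimeter has reduced boundary $\partial^*E$ and outer unit normal $n_E$, or simply $n$. Shapes that differ by a Lebesgue null set are identified. The letter $C$ denotes constants that depend only on the data and on the order of differentiation involved, and never on $\tau$.

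On a closed Riemannian manifold $\Sigma$ of dimension $N-1$ we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Sigma)$. The same brackets denote dual pairings. Besides interpolation between the Sobolev spaces $H^l=H^l(\Sigma)$ and the compact embedding $H^{l+N}\subset C^l$, we use two standard inequalities \cite{Taylor}. G{\aa}rding's inequality says that a scalar differential operator $P$ of order $2l$ with smooth coefficients and positive principal symbol satisfies
\begin{equation}\label{E:garding}
\langle P\psi,\psi\rangle\ge C^{-1}\|\psi\|_{H^l}^2-C\|\psi\|^2 .
\end{equation}
The Gagliardo--Nirenberg product inequality reads
\begin{equation}\label{E:GN}
\big\|\,|\nabla^{l_1}w|\cdots|\nabla^{l_m}w|\,\big\|\le C\|w\|_{C^0}^{m-1}\|w\|_{H^l},\qquad l_1+\dots+l_m\le l .
\end{equation}

\section{Variational formulation and admissible shapes}\label{S:setup}

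The proposed design is a bounded Lipschitz domain $\Omega_0\subset\R^N$. Let $d$ be the signed distance to $\partial\Omega_0$, negative in $\Omega_0$. The structure is clamped on a compact set $\GD\subset\partial\Omega_0$ with $\mathcal H^{N-1}(\GD)>0$, and a fixed traction acts on a compact, possibly empty, set $\GF\subset\partial\Omega_0$. The \emph{tolerance} is a Borel function $\omega:\R^N\to[0,1]$ that does not vanish identically on $\partial\Omega_0$. We call $G=\overline{\{\omega>0\}}$ the design region, put $\Gamma=G\cap\partial\Omega_0$, and always assume the following.
\begin{enumerate}
\item[(H1)] $G$ is compact and disjoint from $\GD\cup\GF$.
\item[(H2)] In a neighborhood of $\Gamma$ both $\partial\Omega_0$ and $\omega$ are of class $C^\infty$, and there is a smooth vector field $\nu$ with $\nu\cdot\nabla\omega=0$ in this neighborhood and $\nu\cdot n>0$ on $\partial\Omega_0$.
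\end{enumerate}

The elasticity tensor $A(x)$ is a symmetric positive definite linear map on symmetric matrices and depends smoothly on $x\in\R^N$. The loads are given by smooth vector fields $\bff,\bg$ and a smooth matrix field $S$ on $\R^N$, and by $\bg_{\rm fix}\in L^2(\GF)^N$. On a Lipschitz domain $\Omega$ that agrees with $\Omega_0$ outside $G$ the displacement solves
\begin{equation}\label{E:system}
\begin{cases}
-\dv Ae(\bu)=\bff&\text{in }\Omega,\\
\bu=0&\text{on }\GD,\\
Ae(\bu)\,n=Sn+\bg+\one_{\GF}\bg_{\rm fix}&\text{on }\partial\Omega\setminus\GD .
\end{cases}
\end{equation}
A pressure corresponds to a multiple $S$ of the identity, and snow of weight $\rho_{\rm s}$ per unit plan area to $S=-\rho_{\rm s}\,\be_N\otimes\be_N$ near the upper surface. The field $\bg$ is a load per unit surface area.

A \emph{competitor} is a measurable set $E$ with $E\triangle\Omega_0\subset\{\omega>0\}$. If $\bg\not\equiv0$, we also require that $E$ has finite perimeter, so that the load is defined. No bound on the perimeter is imposed. The class of admissible shapes is
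\[
\Uad=\{E\ |\ E\text{ is a competitor and }\lambda^N(E)=\lambda^N(\Omega_0)\}.
\]
Let $\cV$ be the space of all $\bv\in W^{1,2}(\R^N)^N$ that have zero trace on $\GD$ and are continuous near $G$. For a competitor $E$ we set
\begin{gather}
L_E(\bv)=\int_E\big(\bff\cdot\bv+\dv(S^t\bv)\big)\dx+\int_{\partial^*E}\bg\cdot\bv\dHN+\int_{\GF}\bg_{\rm fix}\cdot\bv\dHN,\notag\\
\cC(E)=\sup_{\bv\in\cV}\Big\{2L_E(\bv)-\int_EAe(\bv):e(\bv)\dx\Big\}\in[0,\infty].\label{E:compliance}
\end{gather}
Outside $G$ the boundary values of $\bv$ are its traces on $\partial\Omega_0$. This defines the functional \eqref{E:J} on $\Uad$.

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] Let the competitor $\Omega$ be a Lipschitz domain or, if $\bg\equiv0$, an $(\varepsilon,\infty)$-domain in the sense of \cite{Jones}. Extension followed by mollification near $G$ shows that the restrictions of $\cV$ are dense among the $W^{1,2}(\Omega)$-fields vanishing on $\GD$. Hence $\cC(\Omega)=\int_\Omega Ae(\bu):e(\bu)\dx$ for the weak solution $\bu$ of \eqref{E:system}. This is the compliance considered in \cite{HMRRT}.
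\item[(ii)] If $\Gamma$ is a union of smooth components of $\partial\Omega_0$ and lies in the interior of $G$, one may take $\omega=\one_G$. The integral in \eqref{E:J} is then the unweighted signed distance penalization $\int_Ed\dx$, up to an additive constant. Corners, and junctions between clamped and free parts, are allowed anywhere outside $G$.
\end{enumerate}
\end{remark}

Let $\bu_0$ be the displacement of $\Omega_0$. It is smooth up to the boundary near $G$. Our last hypothesis concerns only the load per unit surface area, and it holds trivially if $\bg\equiv0$.
\begin{enumerate}
\item[(H3)] We have $\bg=\rho\,\bmm$ with a smooth function $\rho\ge0$ and a smooth unit vector field $\bmm$, and $\bmm\cdot\bu_0>0$ on $\overline{\Omega_0}\cap G\cap\supp\rho$.
\end{enumerate}

We next parametrize the regular shapes near $\Omega_0$. Choose a compact smooth hypersurface $\Sigma_0\subset\partial\Omega_0\setminus(\GD\cup\GF)$, possibly with boundary, that lies in the neighborhood from (H2) and contains $\Gamma$ in its interior. Follow the integral curves of $\nu$ from $y\in\Sigma_0$, and use as parameter $z$ along each curve the integral of the Jacobian of these flow coordinates. For small $\delta>0$ this gives coordinates $(y,z)\in\Sigma_0\times[-\delta,\delta]$ on a compact neighborhood $\cN$ of $\Gamma$, disjoint from $\GD\cup\GF$, in which
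\[
{\rm d}x={\rm d}y\,{\rm d}z,\quad \Omega_0\cap\cN=\{z<0\},\quad \omega=\omega(y),\quad \partial_zd\ge\tfrac12,\quad \partial_zd(y,0)=1 .
\]
Here ${\rm d}y$ is the area measure of $\Sigma_0$, and $d$ is smooth in $\cN$. There is $\delta_1>0$ with $|d|\ge\delta_1$ on $G\setminus\cN$. We regard $\Sigma_0$ as part of a closed Riemannian manifold $\Sigma$, obtained by doubling along its boundary, and extend $\omega(y)$ by zero to a smooth function on $\Sigma$.

Fix a compact neighborhood $\Sigma_1$ of $\Gamma$ in the interior of $\Sigma_0$. Fix also a smooth function $0\le\eta\le1$, supported in the interior of $\cN$ and equal to one near $\Sigma_1\times[-\delta/2,\delta/2]$. For $\phi$ supported in $\Sigma_1$ with $|\phi|<\delta/2$ let
\[
\Omega(\phi)=(\Omega_0\setminus\cN)\cup\{(y,z)\in\cN\ |\ z<\phi(y)\}.
\]
Let $\cB=\{\psi\in C^3(\Sigma)\ |\ \|\psi\|_{C^3}<r_0\}$, where $r_0<\min(1,\delta/2)$ will be decreased finitely many times. For $\psi\in\cB$ the set
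\[
\Omega_\psi:=\Omega(\omega\psi)
\]
is a competitor, and it belongs to $\Uad$ if and only if $\langle\omega,\psi\rangle=0$.

The usual lifting of traces, given in charts by mollifying $\phi$ at scale $z$, yields after multiplication by $\eta$ a linear operator $R$ such that
\begin{equation}\label{E:lift}
R\phi(y,0)=\phi(y),\quad \|R\phi\|_{C^l}\le C\|\phi\|_{C^l},\quad \|R\phi\|_{W^{1,2}(\R^N)}\le C\|\phi\|_{H^{1/2}}
\end{equation}
for $\phi$ supported in $\Sigma_1$. If $\|\phi\|_{C^1}$ is small, then $\Theta_\phi(y,z)=(y,z+R\phi(y,z))$, extended by the identity, is a diffeomorphism of $\R^N$ that maps $\Omega_0$ onto $\Omega(\phi)$.

Let $V$ be the space of fields in $W^{1,2}(\Omega_0)^N$ that vanish on $\GD$. Given a diffeomorphism $\Theta$ equal to the identity outside $\supp\eta$, we pull back the elastic energy and the load of $\Theta(\Omega_0)$ to $\Omega_0$. This gives a symmetric operator $B_\Theta:V\to V'$ and a functional $L_\Theta\in V'$, whose coefficients are smooth functions of $\Theta$ and $\nabla\Theta$. By Korn's inequality on $\Omega_0$, the operator $B_\Theta$ is uniformly coercive for $\Theta$ close to the identity in $C^1$, and
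\begin{equation}\label{E:pullback}
\cC(\Theta(\Omega_0))=\langle L_\Theta,B_\Theta^{-1}L_\Theta\rangle .
\end{equation}

Choose a bounded open set $O\supset G\cup\cN$ whose closure misses $\GD\cup\GF$ and meets only the smooth part of $\partial\Omega_0$. Choose $\vartheta\in C_c^\infty(O)$ equal to one near $G\cup\cN$, and let $Y$ be the Banach space of all $U\in V$ with $\vartheta U\in C^{2,1/2}(\overline{\Omega_0})$. We use the local Schauder theory for the traction problem \cite{ADN}, \cite[Chapter 6]{Morrey} in the following form. If $\Theta$ is close to the identity in $C^3$ and $\Lambda(U)=\int_{\Omega_0}(f'\cdot U+F':\nabla U)\dx+\int_{\partial\Omega_0}g'\cdot U\dHN$, then
\begin{equation}\label{E:schauder}
\|B_\Theta^{-1}\Lambda\|_Y\le C\big(\|\Lambda\|_{V'}+\|(f',F',g')\|_{C^{1,1/2}}\big),
\end{equation}
where the H\"older norms are taken only over the parts of $\overline{\Omega_0}$ and $\partial\Omega_0$ inside $O$. The analogous estimates of higher order also hold.

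Let $U_\psi=B_\Theta^{-1}L_\Theta$ with $\Theta=\Theta_{\omega\psi}$, so that $U_0=\bu_0$. Applying \eqref{E:schauder} to the equation for $U_\psi$, and then to the difference of two such equations, whose data are supported in $\supp\eta$, we obtain
\begin{equation}\label{E:state}
\|U_\psi\|_Y\le C,\qquad \|U_\psi-U_{\psi'}\|_Y\le C\|\psi-\psi'\|_{C^3},\qquad \psi,\psi'\in\cB .
\end{equation}

\section{Calibration and semiconvexity of the compliance}\label{S:calib}

Extending the displacement of $\Omega_\psi$ and using it as a test field on another shape gives a lower bound for the compliance that is affine in the characteristic function.

\begin{lemma}\label{L:calib}
Assume {\rm(H3)}. If $r_0$ is small, there is $K>0$ with the following property. For each $\psi\in\cB$ there is a continuous function $Q_\psi$ on $G\cup\cN$, bounded by $K$ and $K$-Lipschitz with respect to $z$ in $\cN$, such that every competitor $E$ satisfies
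\begin{equation}\label{E:calib}
\cC(E)\ge\cC(\Omega_\psi)+\int(\one_E-\one_{\Omega_\psi})\,Q_\psi\dx .
\end{equation}
The functions $q_\psi(y)=Q_\psi(y,\omega(y)\psi(y))$, $y\in\Sigma_1$, satisfy
\begin{equation}\label{E:qlip}
\|q_\psi-q_{\psi'}\|_{C^0(\Sigma_1)}\le C\|\psi-\psi'\|_{C^3}.
\end{equation}
If $\psi\in\cB\cap C^l$ with $l\ge3$, then $\omega q_\psi$, extended by zero, belongs to $C^{l-2}(\Sigma)$, with a norm bounded in terms of $\|\psi\|_{C^l}$.
\end{lemma}

\begin{proof}
Stein's extension operator $\mathcal S$ for the Lipschitz domain $\Omega_0$ is bounded on $W^{1,2}$ and on $W^{2,\infty}$, \cite[Chapter VI]{Stein}. Take a cut-off function $\vartheta_1$ that equals one near $G\cup\cN$ and is supported in $\{\vartheta=1\}$. Then $\mathcal EU=\vartheta_1\mathcal S(\vartheta U)+(1-\vartheta_1)\mathcal SU$ extends $U$. The operator $\mathcal E$ is bounded from $Y$ into $W^{1,2}(\R^N)^N$ and into $W^{2,\infty}$ of a fixed neighborhood of $G\cup\cN$.

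By (H3), the compact set of points of $G\cap\supp\rho$ where $\bmm\cdot\mathcal E\bu_0\le0$ does not meet $\overline{\Omega_0}$. Hence there is a nonnegative $\vartheta_2\in C_c^\infty(\R^N\setminus\overline{\Omega_0})$ such that $\bv_0=\mathcal E\bu_0+\vartheta_2\bmm$ satisfies $\bmm\cdot\bv_0>0$ on $G\cap\supp\rho$. Put
\[
\bv=\big(\bv_0+\mathcal E(U_\psi-\bu_0)\big)\circ\Theta_{\omega\psi}^{-1}.
\]
This field lies in $\cV$ and extends the displacement of $\Omega_\psi$, so it attains the supremum \eqref{E:compliance} for $\Omega_\psi$. By \eqref{E:state} it is bounded in $W^{2,\infty}$ near $G\cup\cN$, and $|\bv-\bv_0|\le Cr_0$ on $G$. For small $r_0$ we therefore have $\bg\cdot\bv\ge0$ on $G$.

Let $\xi=\eta\,\nabla h/|\nabla h|$, where $h(y,z)=z-\omega(y)\psi(y)$. This field is bounded in $C^2$, satisfies $|\xi|\le1$, and equals the outer normal on $\partial\Omega_\psi\cap G$. Since $E$ and $\Omega_\psi$ agree outside the compact set $G$, the Gauss--Green formula gives, when $\bg\not\equiv0$,
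\begin{multline*}
\int_{\partial^*E}\bg\cdot\bv\dHN-\int_{\partial\Omega_\psi}\bg\cdot\bv\dHN\\
\ge\int_{\partial^*E\cap G}(\bg\cdot\bv)\,\xi\cdot n_E\dHN-\int_{\partial\Omega_\psi\cap G}(\bg\cdot\bv)\,\xi\cdot n\dHN\\
=\int(\one_E-\one_{\Omega_\psi})\dv\big((\bg\cdot\bv)\xi\big)\dx .
\end{multline*}
Testing \eqref{E:compliance} for $E$ with $\bv$ now yields \eqref{E:calib} with
\begin{equation}\label{E:Q}
Q_\psi=2\bff\cdot\bv+2\dv\big(S^t\bv+(\bg\cdot\bv)\xi\big)-Ae(\bv):e(\bv).
\end{equation}
This function is bounded in $W^{1,\infty}$ near $G\cup\cN$, uniformly in $\psi$.

As $\bv$ is $C^1$ across the boundary, $q_\psi(y)$ is a smooth function of $y$, of the derivatives of $\omega\psi$ up to order two, and of $\nabla\Theta_{\omega\psi}$, $U_\psi$ and $\nabla U_\psi$ at $(y,0)$. So \eqref{E:qlip} follows from \eqref{E:state}. If $\psi\in C^l$, then $U_\psi$ is of class $C^{l-1,1/2}$ up to the boundary near $\Sigma_1$ by the higher Schauder estimates, which proves the last claim.
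\end{proof}

Write $c(\psi)=\cC(\Omega_\psi)$. Taking $E=\Omega_{\psi'}$ in \eqref{E:calib} and integrating first in $z$, we obtain the semiconvexity inequality
\begin{equation}\label{E:semiconvex}
c(\psi')\ge c(\psi)+\langle\omega q_\psi,\psi'-\psi\rangle-\frac K2\|\psi'-\psi\|^2,\qquad\psi,\psi'\in\cB .
\end{equation}

The second consequence of Lemma~\ref{L:calib} is that a regular critical shape is a global minimizer. With a view to Section~\ref{S:flow} we allow a slightly more general function than $d$.

\begin{lemma}\label{L:suff}
Assume {\rm(H3)}. There are $\tau_1>0$ and $C>0$ for which the following holds. Let $\bar d$ be equal to $d$ outside $\cN$ and of class $C^1$ in $\cN$, with $\partial_z\bar d\ge\frac12$. Suppose that $\tau\le\tau_1$, $\psi\in\cB$, $\langle\omega,\psi\rangle=0$, $|\ell|\le K$ and
\begin{equation}\label{E:opt}
\bar d(y,\omega(y)\psi(y))=\tau\,\omega(y)^2\big(\ell-q_\psi(y)\big)\qquad\text{whenever }\omega(y)>0 .
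\end{equation}
Then for all $E\in\Uad$
\[
\cC(E)-\cC(\Omega_\psi)+\frac1\tau\int_{\{\omega>0\}}(\one_E-\one_{\Omega_\psi})\frac{\bar d}{\omega^2}\dx\ge\frac1{C\tau}\,\lambda^N(E\triangle\Omega_\psi)^2 .
\]
\end{lemma}

\begin{proof}
Consider $\Psi=\tau(Q_\psi-\ell)+\bar d\,\omega^{-2}$ on $\{\omega>0\}$, and let $4K\tau_1\le\min(1,\delta_1)$. In $\cN$ the function $\Psi$ vanishes at $z=\omega\psi$ and increases in $z$ with slope at least $\frac12-K\tau\ge\frac14$. Outside $\cN$ it has the sign of $d$, and $|\Psi|\ge\delta_1-2K\tau\ge\delta_1/2$. Thus $\Psi$ is negative in $\Omega_\psi$ and positive outside its closure, and $\lambda^N(\{|\Psi|\le t\})\le C_0t$ for all $t>0$, with a fixed constant $C_0$.

By \eqref{E:calib} and the equality of the volumes, $\tau$ times the left hand side of the claimed inequality is at least
\[
\int_{E\triangle\Omega_\psi}|\Psi|\dx\ge t\big(\lambda^N(E\triangle\Omega_\psi)-C_0t\big).
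\]
It remains to choose $t=\lambda^N(E\triangle\Omega_\psi)/(2C_0)$.
\end{proof}

\section{A priori estimates without loss of derivatives}\label{S:apriori}

We have to solve \eqref{E:opt}, although $q_\psi$ is less regular than $\psi$. We cannot bound $\omega q_\psi$ in $H^k$ by the $H^k$-norm of $\psi$, but we can bound the $H^k$-inner product of the two from below.

Let $X$ be a smooth vector field on $\Sigma$ with flow $\zeta_p$. The operators
\[
T_p\chi=(\Jac\zeta_p)^{1/2}\,\chi\circ\zeta_p
\]
form a unitary group on $L^2(\Sigma)$ with skew-symmetric generator $Z=X+\frac12\dv X$. We define
\[
\hat c(p,\psi)=\cC(\Omega_{T_{-p}\psi}),\qquad\text{so that}\qquad\hat c(0,\psi)=c(\psi).
\]
The map $(p,\psi)\mapsto T_{-p}\psi$ is not differentiable on $\R\times C^3(\Sigma)$. The function $\hat c$ is nevertheless smooth, because the flow can be realized by smooth diffeomorphisms of $\R^N$. Set $\kappa=\frac12$ if $\bg\equiv0$ and $\kappa=1$ otherwise. The next lemma is proved in Appendix~\ref{A:deriv}.

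\begin{lemma}\label{L:deriv}
For small $r_0$ and $p_0$ the function $\hat c$ is of class $C^\infty$ on the open subset $(-p_0,p_0)\times\cB$ of $\R\times C^3(\Sigma)$. For $j\ge2$, $\psi\in\cB$ and $h_i=(t_i,\chi_i)\in\R\times C^3(\Sigma)$,
\[
|D^j\hat c(0,\psi)[h_1,\dots,h_j]|\le C\prod_{i=1}^2\big(|t_i|+\|\chi_i\|_{H^\kappa}\big)\prod_{i=3}^j\big(|t_i|+\|\chi_i\|_{C^3}\big).
\]
\end{lemma}

Fix finitely many vector fields $X_i$ that span every tangent space of $\Sigma$, with associated operators $Z_i$, and put
\[
P_k=1+(-1)^k\sum_iZ_i^{2k},\qquad|\psi|_k^2=\langle P_k\psi,\psi\rangle=\|\psi\|^2+\sum_i\|Z_i^k\psi\|^2 .
\]
The operator $P_k$ is elliptic, and by \eqref{E:garding} the norm $|\cdot|_k$ is equivalent to that of $H^k$. Let $s=3N+9$, and fix $r>0$ such that $|\psi|_s\le r$ implies $\|\psi\|_{C^3}\le r_0/2$.

\begin{proposition}\label{P:apriori}
Assume {\rm(H3)}. For every integer $k\ge s$ there is a constant $C_k$ such that all $\psi\in C^\infty(\Sigma)$ with $|\psi|_s\le r$ satisfy
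\begin{equation}\label{E:apriori}
\langle\omega q_\psi,P_k\psi\rangle\ge-K|\psi|_k^2-C_k(1+|\psi|_k)^{2-\alpha_k},\qquad\alpha_k=\frac{2-2\kappa}{k-N-5}.
\end{equation}
Here $K$ is the constant of Lemma~\ref{L:calib} and does not depend on $k$.
\end{proposition}

\begin{proof}
Since $c$ is smooth, \eqref{E:semiconvex} implies
\begin{equation}\label{E:hess}
Dc(\psi)[\chi]=\langle\omega q_\psi,\chi\rangle,\qquad D^2c(\psi)[\chi,\chi]\ge-K\|\chi\|^2 .
\end{equation}
Fix one of the operators $Z=Z_i$. The curve $o(t)=(t,T_t\psi)$ is smooth in $\R\times C^3(\Sigma)$, with $o'(0)=(1,Z\psi)$ and $o^{(l)}(0)=(0,Z^l\psi)$ for $l\ge2$. For positive integers $k_1,\dots,k_j$ define the symmetric bracket
\[
[k_1,\dots,k_j]=D^j\hat c(0,\psi)\big[o^{(k_1)}(0),\dots,o^{(k_j)}(0)\big].
\]

\emph{Step 1: an identity between brackets.} By definition $\hat c(p+t,T_t\chi)=\hat c(p,\chi)$. For fixed small $t$ we differentiate this identity $j$ times with respect to $(p,\chi)$ at $(0,\psi)$. The linear map $(p,\chi)\mapsto(p,T_t\chi)$ sends $o^{(l)}(0)$ to $o^{(l)}(t)$ for $l\ge1$. It follows that $D^j\hat c(o(t))[o^{(k_1)}(t),\dots,o^{(k_j)}(t)]$ does not depend on $t$. Its derivative at $t=0$ therefore vanishes:
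\begin{equation}\label{E:bracket}
[1,k_1,\dots,k_j]+\sum_{i=1}^j[k_1,\dots,k_i+1,\dots,k_j]=0 .
\end{equation}

\emph{Step 2: balancing the derivatives.} We claim that $(-1)^k[2k]-[k,k]$ is a linear combination, with coefficients depending only on $k$, of brackets
\begin{equation}\label{E:balanced}
[a,a,k_3,\dots,k_j],\qquad j\ge3,\quad k_i\le a,\quad 2a+k_3+\dots+k_j=2k .
\end{equation}
Indeed, \eqref{E:bracket} gives $[2k]=-[1,2k-1]$ and, for $1\le l\le k-1$,
\[
[l,2k-l]=-[l+1,2k-l-1]-[1,l,2k-l-1].
\]
So $(-1)^k[2k]-[k,k]$ is a combination of brackets with three entries and sum $2k$.

Now take a bracket $[a,k_2,\dots,k_j]$ with $j\ge3$ whose largest entry $a$ occurs only once. Then $a\ge2$, and we apply \eqref{E:bracket} to $(a-1,k_2,\dots,k_j)$. The given bracket appears in the resulting identity with coefficient $1+\#\{i\ge2\ |\ k_i=a-1\}$. All the other brackets in it have the same sum, at least $j$ entries, and no entry larger than $a-1$. Thus we can lower the largest entry as long as it occurs only once. The procedure terminates, which proves the claim.

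\emph{Step 3: the balanced brackets.} In \eqref{E:balanced} we have $a\le k-1$ and $k_i\le2k/3$. Lemma~\ref{L:deriv} and the Sobolev embedding give
\[
|[a,a,k_3,\dots,k_j]|\le C(1+\|\psi\|_{H^{a+\kappa}})^2\prod_{i=3}^j(1+\|\psi\|_{H^{k_i+N+3}}).
\]
All Sobolev orders here are at most $k$, because $k\ge3N+9$. If $a\le N+4$, they are even at most $2N+7\le s$, and the bracket is bounded by a constant.

Let $a\ge s_0:=N+5$. As $\psi$ is bounded in $H^{s_0}$, interpolation gives
\[
1+\|\psi\|_{H^l}\le C(1+|\psi|_k)^{(l-s_0)_+/(k-s_0)},\qquad 0\le l\le k .
\]
Since $\sum_{i\ge3}k_i=2(k-a)\ge2$, we have $\sum_{i\ge3}(k_i-2)_+\le2(k-a)-2$. Consequently
\[
2(a+\kappa-s_0)+\sum_{i\ge3}(k_i-2)_+\le2(k-s_0)-(2-2\kappa),
\]
and the bracket is bounded by $C(1+|\psi|_k)^{2-\alpha_k}$.

By \eqref{E:hess} we have $[2k]=\langle\omega q_\psi,Z^{2k}\psi\rangle$ and $[k,k]\ge-K\|Z^k\psi\|^2$. Summing over the operators $Z_i$ and adding the bounded term $\langle\omega q_\psi,\psi\rangle$, we obtain \eqref{E:apriori}.
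\end{proof}

\section{Regular optimal shapes realizing the energy minimum}\label{S:main}

We can now prove the main result. Note that $q_0$ is explicit: it is given by \eqref{E:Q} on $\partial\Omega_0$, with $\bv=\bu_0$ and with $\xi$ a unit extension of the normal. For $\psi\in\cB$ we write $\ell_\psi=\langle\omega q_\psi,\omega\rangle/\|\omega\|^2$.

\begin{theorem}\label{T:main}
Assume {\rm(H1)}, {\rm(H2)} and, if $\bg\not\equiv0$, {\rm(H3)}. There are $\tau_0>0$ and $C>0$ such that for every $0<\tau\le\tau_0$ there is $\psi\in\cB$ for which $\Oopt=\Omega_\psi$ belongs to $\Uad$ and has the following properties.
\begin{enumerate}
\item[(i)] The domain $\Oopt$ is the unique minimizer of $J_\tau$ over $\Uad$. More precisely,
\[
J_\tau(E)\ge J_\tau(\Oopt)+\frac1{C\tau}\,\lambda^N(E\triangle\Oopt)^2,\qquad E\in\Uad .
\]
\item[(ii)] It is the image of $\Omega_0$ under a $C^3$ diffeomorphism of $\R^N$. If $\bg\equiv0$, then $\psi$ and the diffeomorphism are of class $C^\infty$. In general, for each $l$ they are of class $C^l$ once $\tau$ is below a threshold depending on $l$.
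\item[(iii)] We have $\|\psi\|_{C^3}\le C\tau$ and $\|\psi-\tau\omega(\ell_0-q_0)\|_{C^0}\le C\tau^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $|t|\le r_0$ put $b(y,t)=\int_0^1\partial_zd(y,\sigma\omega(y)t)\,{\rm d}\sigma$ if $y\in\Sigma_0$, and $b(y,t)=1$ otherwise. Since $b=1$ wherever $\omega=0$, this function is smooth on $\Sigma\times[-r_0,r_0]$. With $\beta(y,t)=t\,b(y,t)$ we have
\begin{equation}\label{E:beta}
b\ge\tfrac12,\qquad\partial_t\beta\ge\tfrac12,\qquad\omega(y)\beta(y,t)=d(y,\omega(y)t).
\end{equation}
We abbreviate $\beta(y,\psi(y))$ by $\beta(\psi)$, and likewise for $b$. We take $\tau\le1$.

\emph{Step 1: a regularized problem.} For $\mu_0>0$ we minimize
\[
\tau c(\psi)+\int_\Sigma\int_0^{\psi(y)}\beta(y,t)\,{\rm d}t\dy+\frac{\mu_0}2|\psi|_s^2
\]
over the set $\mathcal K=\{\psi\in H^s\ |\ |\psi|_s\le r,\ \langle\omega,\psi\rangle=0\}$. This set is weakly compact in $H^s$ and compact in $C^3$, so a minimizer $\psi$ exists. By \eqref{E:hess} and the Lagrange multiplier rule there are $\gamma\in\R$ and $\mu\ge\mu_0$ with
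\begin{equation}\label{E:EL}
\beta(\psi)+\tau\omega q_\psi+\mu P_s\psi=\gamma\omega ,
\end{equation}
and $\mu=\mu_0$ if $|\psi|_s<r$. If $\psi\in H^l$ with $l\ge s$, then $\omega q_\psi\in C^{l-N-2}$ by Lemma~\ref{L:calib}, and the ellipticity of $P_s$ gives $\psi\in H^{l+2s-N-2}$. Hence $\psi\in C^\infty(\Sigma)$.

\emph{Step 2: estimates independent of $\mu_0$.} Pairing \eqref{E:EL} with $\psi$ gives $\frac12\|\psi\|^2+\mu|\psi|_s^2\le C\tau\|\psi\|$. We also pair \eqref{E:EL} with $\omega$ and move $P_s$ onto $\omega$. Together these yield
\begin{equation}\label{E:low}
(1+\mu)\|\psi\|\le C\tau,\qquad|\gamma|\le C\tau .
\end{equation}

Next we pair \eqref{E:EL} with $P_k\psi$, where $k\ge s$. Since $\beta(y,0)=0$, the chain rule shows that $Z_i^k(\beta(\psi))-\partial_t\beta(\psi)Z_i^k\psi$ is bounded pointwise by a constant times the sum of $|\psi|$ and of products $|\nabla^{l_1}\psi|\cdots|\nabla^{l_m}\psi|$, with orders between $1$ and $k-1$ whose sum is at most $k$. By \eqref{E:GN} with $w=\nabla\psi$, its $L^2$-norm is at most $C\|\psi\|_{H^{k-1}}$. Using \eqref{E:beta} and interpolation, we find
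\[
\langle\beta(\psi),P_k\psi\rangle\ge\tfrac12|\psi|_k^2-C\|\psi\|_{H^{k-1}}|\psi|_k\ge\tfrac13|\psi|_k^2-C\|\psi\|^2 .
\]
Inequality \eqref{E:garding} for the operator $P_kP_s$ and \eqref{E:low} give
\[
\mu\langle P_s\psi,P_k\psi\rangle\ge-C\mu\|\psi\|^2\ge-C\tau^2,\qquad|\gamma\langle P_k\omega,\psi\rangle|\le C\tau^2 .
\]
The remaining term is controlled by Proposition~\ref{P:apriori}. If $6K\tau\le1$, a condition that does not involve $k$, we arrive at
\begin{equation}\label{E:high}
|\psi|_k^2\le C_k'\,\tau\,(1+|\psi|_k)^{2-\alpha_k},\qquad k\ge s .
\end{equation}

For $k=s$ the right hand side is at most $C\tau$. We choose $\tau_0\le\tau_1$ so small that this is less than $r^2$, and then $\mu=\mu_0$. If $\bg\equiv0$, then $\alpha_k>0$, and \eqref{E:high} bounds $|\psi|_k$ independently of $\mu_0$ for every $k$. If $\bg\not\equiv0$, it does so provided that $4C_k'\tau\le1$.

\emph{Step 3: passage to the limit.} Let $\mu_0\to0$. Along a subsequence the minimizers converge weakly in $H^s$ and strongly in $C^3$ to some $\psi\in\mathcal K$, and $\gamma/\tau$ converges to some $\ell$. The limit inherits the bounds of Step 2, so the diffeomorphism $\Theta_{\omega\psi}$ has the regularity claimed in (ii). By \eqref{E:qlip} and \eqref{E:EL},
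\begin{equation}\label{E:limit}
\psi\,b(\psi)=\tau\omega(\ell-q_\psi).
\end{equation}
Multiplying by $\omega/b(\psi)$ and integrating, we see that $\ell$ is the mean of $q_\psi$ with weight $\omega^2/b(\psi)$. In particular $|\ell|\le K$. Multiplying \eqref{E:limit} by $\omega$ gives \eqref{E:opt} with $\bar d=d$.

The integral in \eqref{E:J} is at most $C\|\psi\|^2$ for $E=\Omega_\psi$. For any other $E$ it differs from this finite value by $\int_{\{\omega>0\}}(\one_E-\one_{\Omega_\psi})\,d\,\omega^{-2}\dx$. Hence Lemma~\ref{L:suff} proves (i).

Finally, $\mathcal K$ is bounded in $C^5$, so $\omega q_\psi$ is bounded in $C^3$, and \eqref{E:limit} gives $\|\psi\|_{C^3}\le C\tau$. Then $b(\psi)-1$, $q_\psi-q_0$ and $\ell-\ell_0$ are uniformly of order $\tau$. Inserting this into \eqref{E:limit} proves (iii).
\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] The shape $\Oopt$ is a Lipschitz domain, and its boundary is loaded according to $\mathcal H^{N-1}$. So the infimum of $J_\tau$ over all Lipschitz domains in $\Uad$ is a minimum, and no generalized boundary measure is needed. Compare \cite[Sections 5 and 6]{HMRRT}.
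\item[(ii)] By statement (i), every minimizing sequence converges to $\Oopt$ in the sense of characteristic functions. In particular, no composite arises as its limit.
\end{enumerate}
\end{remark}

As an application we consider a roof. Let $D\subset\R^2$ be a bounded Lipschitz domain, let $h_{\rm lower}<h_{\rm upper}$ be smooth functions on $\R^2$, and let
\begin{equation}\label{E:roof}
\Omega_0=\{(x',x_3)\ |\ x'\in D,\ h_{\rm lower}(x')<x_3<h_{\rm upper}(x')\}
\end{equation}
be clamped along its vertical sides, with $\GF=\emptyset$. Take $\omega(x)=\omega_0(x')\one_{[-H,H]}(x_3)$, where $\omega_0\in C_c^\infty(D)$ is nonzero with values in $[0,1]$ and $\overline{\Omega_0}\subset\{|x_3|<H\}$. The roof carries its own weight $\bff=-\rho_0\be_3$ and snow $S=-\rho_{\rm s}\,\be_3\otimes\be_3$, where $\rho_0>0$ and $\rho_{\rm s}\ge0$ is smooth and vanishes near the lower surface. Unlike in \cite{HMRRT}, the two surfaces are not required to stay parallel. Hypotheses (H1) and (H2) hold with $\nu=\pm\be_3$, so Theorem~\ref{T:main} gives the following.

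\begin{corollary}\label{C:roof}
Let $\bg\equiv0$. For all small $\tau$ the functional $J_\tau$ has a unique minimizer among all measurable sets that have the volume of $\Omega_0$ and agree with it where $\omega=0$. This minimizer is again a roof of the form \eqref{E:roof}, with $C^\infty$ height functions.

Suppose that a smooth load $\bg=-\rho\,\be_3$ with $\rho\ge0$ is added, and that the proposed roof sags, in the sense that $\bu_0\cdot\be_3<0$ on $\overline{\Omega_0}\cap G\cap\supp\rho$. Then the same holds among the sets of finite perimeter, with $C^3$ height functions.
\end{corollary}

\section{Corrugation and infima that are not attained}\label{S:corr}

Fine corrugations increase the surface area at almost no cost in the penalization. This is the effect behind the generalized boundary measures in \cite{MNOR,HMRRT}. Under (H3) the additional load can only increase the compliance. We now show what happens when the sign is reversed.

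\begin{theorem}\label{T:corr}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{enumerate}
\item[(i)] Suppose that $\bg\cdot\bu_0<0$ at some point of $\partial\Omega_0\cap\{\omega>0\}$. Then there are $\delta_0,r_1>0$ such that for every $\tau>0$ the infimum of $J_\tau$ over the Lipschitz domains in $\Uad$ is at most $\cC(\Omega_0)-\delta_0$, and no $\Omega(\phi)$ with $\|\phi\|_{C^1}<r_1$ is a minimizer.
\item[(ii)] For any $\Omega_0$, $\omega$ and $A$ there are smooth loads such that, for every $\tau>0$, the functional $J_\tau$ has no minimizer in $\Uad$ and none among the Lipschitz domains in $\Uad$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi\not\equiv0$ be a smooth function with compact support in a coordinate patch of $\{y\in\Sigma_0\ |\ \omega(y)>0\}$, and let $y_1$ be the first coordinate. Put
\[
\phi_j=j^{-1}\chi\sin(jy_1)-c_j\chi^2,\qquad E_j=\Omega(\phi_j),
\]
where $c_j=O(1/j)$ is chosen so that $\int\phi_j\dy=0$. For large $j$ we have $E_j\in\Uad$, and the penalization of $E_j$ tends to zero.

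By the coarea formula the area element of the graph of $\phi_j$ is $|\nabla(z-\phi_j)|\dy$, with the gradient taken in $\R^N$. Since $\nabla z=n$ at $z=0$, these densities converge weakly$^*$ in $L^\infty$ to
\[
1+\theta:=\frac1{2\pi}\int_0^{2\pi}|n-\chi\cos t\,\nabla y_1|\,{\rm d}t .
\]
The vectors $n$ and $\nabla y_1$ are linearly independent. Hence $\theta$ is smooth, $0\le\theta\le C|\chi|$, and $\theta>0$ wherever $\chi\ne0$. Let $L_\theta(\bv)=L_{\Omega_0}(\bv)+\int\theta\,\bg\cdot\bv\dy$. We claim that
\begin{equation}\label{E:limsup}
\limsup_{j\to\infty}\cC(E_j)\le\cC_\theta:=\langle L_\theta,B_{\rm id}^{-1}L_\theta\rangle .
\end{equation}

The sets $E_j$ are the images of $\Omega_0$ under the maps $(y,z)\mapsto(y,z+\eta\phi_j)$, which are uniformly bi-Lipschitz on $\R^N$. So they are $(\varepsilon,\infty)$-domains with one $\varepsilon$ and comparable diameters. Such domains have uniformly bounded $W^{1,2}$-extension operators \cite[Theorem 1]{Jones}, and they satisfy Korn's inequality $\|\bv\|_{W^{1,2}}\le C(\|\bv\|_{L^2}+\|e(\bv)\|_{L^2})$ with one constant \cite[Theorem 2.1]{DM}. For large $j$ and fields vanishing on $\GD$ the term $\|\bv\|_{L^2}$ can be dropped, again with one constant. Otherwise Rellich's theorem would produce a nonzero rigid motion on $\Omega_0$ that vanishes on $\GD$.

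It follows that the displacements $\bu_j$ of $E_j$ have extensions that are bounded in $W^{1,2}(\R^N)^N$. Pass to a subsequence that realizes the upper limit in \eqref{E:limsup} and converges weakly to some $\bu$. The trace operator on $\partial\Omega_0$ is compact, and
\[
\int_{\Sigma_0}|\bu_j(y,\phi_j(y))-\bu_j(y,0)|^2\dy\le\|\phi_j\|_{C^0}\int_{\cN}|\partial_z\bu_j|^2\dx\to0 .
\]
Therefore $L_{E_j}(\bu_j)\to L_\theta(\bu)$. Moreover $\one_{E_j}e(\bu_j)$ converges weakly in $L^2$ to $\one_{\Omega_0}e(\bu)$. Since $\cC(E_j)=2L_{E_j}(\bu_j)-\int_{E_j}Ae(\bu_j):e(\bu_j)\dx$, weak lower semicontinuity of the energy proves \eqref{E:limsup}. Thus the infimum of $J_\tau$ over the Lipschitz domains in $\Uad$ is at most $\cC_\theta$ for every $\tau$.

To prove (i), choose $\chi$ supported where $\bg\cdot\bu_0\le-a_0<0$. Expanding the quadratic form gives
\[
\cC_\theta\le\cC(\Omega_0)+2\int\theta\,\bg\cdot\bu_0\dy+C\int\theta^2\dy\le\cC(\Omega_0)-\big(2a_0-C\|\chi\|_{C^0}\big)\int\theta\dy .
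\]
For small $\chi$ this is less than $\cC(\Omega_0)$, and we call the difference $\delta_0$. By \eqref{E:pullback} the map $\phi\mapsto\cC(\Omega(\phi))$ is continuous at $0$ in $C^1$. Since $J_\tau\ge\cC$, this gives the claim about $r_1$.

To prove (ii), fix any $\chi$ as above and take
\[
\bff=0,\qquad\bg_{\rm fix}=0,\qquad\bg=-\eta\,\be_N,\qquad S=-(1+\theta(y))\,\bg\otimes\nabla z .
\]
Then $Sn=-(1+\theta)\bg$ on $\partial\Omega_0$, so $L_\theta=0$ and the infimum is zero in both classes. A minimizer would have zero penalization and would therefore equal $\Omega_0$. But $L_{\Omega_0}(\bv)=-\int\theta\,\bg\cdot\bv\dy$ is not the zero functional, so $\cC(\Omega_0)>0$.
\end{proof}

\section{Repeated redesign and steepest descent}\label{S:flow}

A single minimization moves the boundary by a distance of order $\tau$. To obtain changes that do not vanish with $\tau$, one can adopt the optimal shape as the new proposal and start again. This is a scheme of the type introduced for mean curvature flow in \cite{ATW,LS}. Descent flows of the compliance underlie the level set method \cite{AJT}. Related flows and schemes for the scalar Bernoulli problem, where a comparison principle is available, are analyzed in \cite{CL1,CL2}, and a formal passage to the limit for a growing beam is carried out in \cite{APP}.

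In all steps we measure distances along the fixed coordinate lines of $\cN$. For $\psi\in\cB$ let $d_\psi=z-\omega\psi$ in $\cN$ and $d_\psi=d$ elsewhere, and put
\[
\cP_\psi(E)=\int_{E\triangle\Omega_\psi}|d_\psi|\,\omega^{-2}\dx .
\]

\begin{theorem}\label{T:flow}
Under the hypotheses of Theorem~\ref{T:main} there are $t_*,\tau_*>0$ with the following properties. For $0<\tau\le\tau_*$ there are $\psi_0=0,\psi_1,\dots,\psi_{\lceil t_*/\tau\rceil}$ in $\cB$ such that $\Omega_{\psi_{j+1}}$ is the unique minimizer of $\cC+\tau^{-1}\cP_{\psi_j}$ over $\Uad$. As $\tau\to0$, the piecewise linear interpolants of $j\tau\mapsto\psi_j$ converge in $C([0,t_*],C^3(\Sigma))$ to a solution of the volume preserving descent flow
\begin{equation}\label{E:flow}
\partial_t\psi=\omega(\ell_\psi-q_\psi),\qquad\psi(0)=0 .
\end{equation}
This solution is unique in $C([0,t_*],\cB)\cap C^1([0,t_*],L^2(\Sigma))$.
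\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $L^2(\Sigma)$ onto $\omega^\perp$, so that $\Pi(\omega q_\psi)=\omega(q_\psi-\ell_\psi)$, and let $\mathcal K$ be as in the proof of Theorem~\ref{T:main}. By Proposition~\ref{P:apriori} with $k=s$ there is $C_*$ such that
\begin{equation}\label{E:proj}
\langle\Pi(\omega q_\psi),P_s\psi\rangle=\langle\omega q_\psi,P_s\psi\rangle-\ell_\psi\langle P_s\omega,\psi\rangle\ge-C_*
\end{equation}
for smooth $\psi$ with $|\psi|_s\le r$. Truncating the expansion in eigenfunctions of $P_s$ and using \eqref{E:qlip}, we extend \eqref{E:proj} to all $\psi\in\mathcal K\cap H^{2s}$. Choose $t_*$ and $\tau_*\le\tau_1$ with $2C_*(t_*+\tau_*)<r^2$.

Suppose that $j\tau<t_*$ and that $\psi_j\in\mathcal K$ satisfies $|\psi_j|_s^2\le2C_*j\tau$. A minimizer $\psi$ of $\tau c(\psi)+\frac12\|\psi-\psi_j\|^2+\frac{\mu_0}2|\psi|_s^2$ over $\mathcal K$ solves
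\[
\psi-\psi_j+\tau\Pi(\omega q_\psi)+\mu\,\Pi P_s\psi=0
\]
with $\mu\ge\mu_0$, and therefore lies in $H^{2s}$. Pairing with $P_s\psi$ and using \eqref{E:proj}, we get $|\psi|_s^2-|\psi_j|_s|\psi|_s\le C_*\tau$. Hence
\[
|\psi|_s^2\le|\psi_j|_s^2+2C_*\tau\le2C_*(j+1)\tau<r^2,
\]
and so $\mu=\mu_0$. Letting $\mu_0\to0$ we obtain $\psi_{j+1}\in\mathcal K$ with the same bound and with
\begin{equation}\label{E:euler}
\psi_{j+1}-\psi_j=-\tau\,\Pi(\omega q_{\psi_{j+1}}).
\end{equation}
After multiplication by $\omega$ this is \eqref{E:opt} with $\bar d=d_{\psi_j}$ and $\ell=\ell_{\psi_{j+1}}$. By Lemma~\ref{L:suff}, $\Omega_{\psi_{j+1}}$ is the unique minimizer.

The interpolants take values in $\mathcal K$, and by \eqref{E:euler} they are uniformly Lipschitz in $L^2$. By interpolation and the Arzel\`a--Ascoli theorem they are precompact in $C([0,t_*],C^3(\Sigma))$. By \eqref{E:qlip} every limit point as $\tau\to0$ solves \eqref{E:flow}. If $\psi$ and $\psi'$ are two solutions, their difference is orthogonal to $\omega$. Adding \eqref{E:semiconvex} to the same inequality with $\psi$ and $\psi'$ exchanged gives
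\[
\frac12\frac{\rm d}{{\rm d}t}\|\psi-\psi'\|^2=-\langle\omega q_\psi-\omega q_{\psi'},\psi-\psi'\rangle\le K\|\psi-\psi'\|^2 .
\]
Gronwall's inequality proves uniqueness, and hence the convergence of the whole family.
\end{proof}

\appendix
\section{Estimates for shape derivatives}\label{A:deriv}

We prove Lemma~\ref{L:deriv}. Let $\hat\zeta_p$ be the flow on $\R^N$ of the vector field that equals $\eta(y,z)(X(y),0)$ in the coordinates of $\cN$ and vanishes elsewhere. It preserves $z$, and hence $\Omega_0$. For small $p$ it acts as $(y,z)\mapsto(\zeta_p(y),z)$ on $\Sigma_1\times[-\delta/2,\delta/2]$. The function $\omega_p=(\omega\,(\Jac\zeta_{-p})^{1/2})\circ\zeta_p$ is smooth in $(p,y)$, is supported in $\Sigma_1$ for small $p$, and satisfies $\omega\,T_{-p}\psi=(\omega_p\psi)\circ\zeta_{-p}$. Therefore
\[
\Omega_{T_{-p}\psi}=\Theta(\Omega_0),\qquad\Theta=\hat\zeta_p\circ\Theta_{\omega_p\psi},
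\]
and $\hat c=\langle L,B^{-1}L\rangle$ with $B=B_\Theta$ and $L=L_\Theta$ by \eqref{E:pullback}.

The coefficients of the volume integrals in $B$ and $L$ are smooth functions of $(x,p,w,\nabla w)$, where $w=R(\omega_p\psi)$. A boundary coefficient that depends on $(p,\psi)$ occurs only if $\bg\not\equiv0$. It involves only the restriction of $\Theta$ to $\partial\Omega_0$, so it is a smooth function of $y$, $p$, $\omega_p\psi$ and the tangential gradient of $\omega_p\psi$. Consequently $B$, $L$ and $\hat c$ are smooth functions of $(p,\psi)\in(-p_0,p_0)\times\cB$.

By homogeneity we may assume that each of the $j$ factors on the right hand side of the claimed estimate equals one. For $I\subset\{1,\dots,j\}$ let $B_I$ and $L_I$ be the derivatives of $B$ and $L$ at $(0,\psi)$ in the directions $h_i$, $i\in I$. For $I\ne\emptyset$ their coefficients are supported in $\supp\eta$. Each of them is a finite sum of products of a function bounded in $C^2$ with one factor for every $i\in I$. In a volume coefficient this factor is $t_i$, or $R(\omega'\chi_i)$, or a first derivative of $R(\omega'\chi_i)$, where $\omega'$ is $\omega$ or one of the $p$-derivatives of $\omega_p$ at $p=0$. In the boundary coefficient $R(\omega'\chi_i)$ is replaced by $\omega'\chi_i$.

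By \eqref{E:lift} and the choice of $\kappa$, the factors with $i\ge3$ are bounded in $C^2$, and those with $i=1,2$ are bounded in $L^2(\Omega_0)$ or $L^2(\partial\Omega_0)$, respectively. Elements of $Y$ and their gradients are bounded on $\overline{\Omega_0}\cap\supp\eta$. So \eqref{E:schauder}, the Cauchy--Schwarz inequality and the trace theorem show that the following objects have norm at most $C$.
\begin{enumerate}
\item[(a)] If $I$ contains neither $1$ nor $2$: the element $B^{-1}L_I$ of $Y$, and the operators $B_I:V\to V'$ and $B^{-1}B_I:Y\to Y$.
\item[(b)] If $I$ contains exactly one of $1$ and $2$: the element $L_I$ of $V'$ and the operator $B_I:Y\to V'$.
\item[(c)] If $I$ contains both: the element $L_I$ of $Y'$ and the operator $B_I:Y\to Y'$.
\end{enumerate}

By the product rule, $D^j\hat c(0,\psi)[h_1,\dots,h_j]$ is a finite sum of terms
\[
\pm\big\langle L_{I_0},\,B^{-1}B_{I_1}B^{-1}\cdots B_{I_{m-1}}B^{-1}L_{I_m}\big\rangle,\qquad m\ge1,
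\]
where $I_0,\dots,I_m$ partition $\{1,\dots,j\}$ and only $I_0$ and $I_m$ may be empty. Since $B$ and all $B_I$ are symmetric, such a term can be evaluated starting from both ends. By (a) we obtain bounded elements of $Y$ until we reach a block that contains $1$ or $2$. If both indices lie in the same block, the term is bounded by (c). Otherwise (b) produces two bounded elements of $V'$. These are paired through the part of the product between the two blocks, which is a bounded operator from $V'$ to $V$ by (a) and the coercivity of $B$. In both cases the term is bounded by $C$, and the lemma follows.

\end{document}
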